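\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\V}{\mathcal V}
\newcommand{\N}{\mathcal N}
\newcommand{\La}{\mathcal L}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathcal E}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\Hom}{Hom}

\title{Complete Moment Obstructions and Optimal-Depth Constructions for Integer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Depth lower bounds for ReLU networks with integer weights come from
divisibility of the volumes of lattice polytopes. We prove a converse.
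In each dimension there is a finite list of polynomials whose integrals
over the local Newton polytopes of a piecewise-linear function decide
whether it has an integer network with $k\geq2$ hidden layers, with no
restriction on width or weights. The same integrals give the least output
multiplier and settle the question over every subring of the rationals.
The proof is constructive. For a function given on a triangulation with
$n$ cells in fixed dimension, we find in polynomial time an integer
network of least possible depth with $O(n)$ neurons. The main step is a
stability theorem: a piecewise-linear perturbation of the inputs costs no
depth if it is sufficiently divisible. As an example, one cubic polynomial
shows that the least two-layer multiplier of the seven-input maximum is six.
\end{abstract}

\section{Introduction}

Over the rationals, two hidden ReLU layers represent every continuous
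piecewise-linear function with rational data \cite[Theorem 1]{brunck}.
Over the integers, or over the dyadic fractions, no fixed depth suffices
\cite{hhl,ahm}. The reason is that a shallow network forces divisibility of
the normalized volumes of the faces of its Newton polytopes.

This argument works in one direction only. If a function passes the volume
test, the test suggests no network for it, and an unsuccessful search among
finitely many gates excludes nothing. Cheng \cite{cheng} meets this gap
already for the maximum of seven numbers. Two restricted models there have
an obstruction at the prime three, and the unrestricted problem is left as
a class in the homology of an infinite complex.

We close the gap for all functions and all depths. Once volume is replaced
by the integral of a polynomial, finitely many divisibility tests in each
dimension account for every obstruction. A function that passes them has a
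network of linear size, which can be found efficiently.

\subsection{Model and principal results}

Put $\sigma(t)=\max(0,t)$. A network over a ring $R\subseteq\Q$ has all its
weights, including the output weights, in $R$. Biases are real, widths are
arbitrary, and depth is the number of hidden layers. Call $f:\R^d\to\R$
\emph{integral} if it is continuous, has finitely many affine pieces, and
has integer gradients. For $k\geq2$, the integers $m$ such that $mf$ has an
integer network of depth $k$ form an ideal. Its positive generator
$m_k(f)$ divides $d!$; see Section~\ref{sec:flags}. Clearing denominators
shows that $f$ has a network of depth $k$ over $R$ exactly when $m_k(f)$ is
a unit of $R$. For $f=\max(0,x_1,\ldots,x_d)$, the number $m_2(f)$ is the
exponent $E_d$ of \cite{tr,cheng}.

For $x\in\R^d$, let $\Lambda_x\subseteq\Z^d$ be the saturation of the
lattice generated by differences of gradients of $f$ near $x$. Subtract
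from $f$ one affine piece adjacent to $x$. Near $x$ the result is
$f_x(\,\cdot-x)$, where $f_x$ is positively homogeneous with gradients in
$\Lambda_x$. We call $f_x$ the \emph{germ} at $x$. There are finitely many
germs. After any choice of basis $\Lambda_x\cong\Z^r$, we can write
$f_x=h_P-h_Q$, a difference of support functions of lattice polytopes in
$\R^r$.

Let $\varphi\in\Q[y_1,\ldots,y_r]$, and suppose that
$P\mapsto\int_P\varphi\bmod\Z$ is Minkowski additive on lattice polytopes
in $\R^r$. Then
\[
 I_\varphi(h_P-h_Q)=\int_P\varphi(y)\,dy-\int_Q\varphi(y)\,dy\ \in\ \Q/\Z
\]
is well defined and additive. We call $\varphi$ a \emph{$k$-density} if
$I_\varphi$ also vanishes on all bias-free integer networks of depth $k$.
The lower bounds of \cite{hhl,ahm} say that the constant $r!/p$ is a
$k$-density when $r=p^k$ and $p$ is prime.

\begin{theorem}[Complete obstructions]\label{thm:main}
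Given $d\geq1$ and $k\geq2$, one can compute finite sets
$\mathcal D_1,\ldots,\mathcal D_d$ of $k$-densities, in $1,\ldots,d$
variables, with the following property. For every integral $f$ on $\R^d$,
the multiplier $m_k(f)$ is the least common multiple of the orders of
\[
 I_\varphi(f_x)\in\Q/\Z,\qquad x\in\R^d,\quad \Lambda_x\neq0,\quad
 \varphi\in\mathcal D_{\operatorname{rank}\Lambda_x}.
\]
In particular, $f$ has an integer network of depth $k$ if and only if all
these values vanish. It has one over $R\subseteq\Q$ if and only if their
orders are units of $R$.
\end{theorem}

A \emph{triangulation} of $\R^d$ will mean the slice $x_0=1$ of a
simplicial fan in $\R^{d+1}$ with support $x_0\geq0$. Every integral
function is affine on the cells of some triangulation.

\begin{theorem}[Optimal depth at linear size]\label{thm:algorithm}
There are a computable function $\gamma$ and an algorithm with the
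following property. The input is an integral function on $\R^d$, given by
rational affine pieces on a rational triangulation with $n$ maximal cells,
of total bit length $b$. In time $\gamma(d)\,b^{O(1)}$, the algorithm
returns an integer network for $f$ of least possible depth with at most
$\gamma(d)\,n$ neurons. Within the same bounds it computes $m_k(f)$ and an
integer network of depth $k$ for $m_k(f)f$, for each $2\leq k\leq d$.
\end{theorem}

Both results rest on the following property of integer networks.

\begin{theorem}[Stability]\label{thm:stability}
For every $d$ there is a computable integer $M\geq1$ such that the
following holds for all $k\geq2$. If $G:\R^d\to\R$ has a bias-free integer
network of depth $k$, then so does $G(x+Mg(x))$, for every map
$g:\R^d\to\R^d$ with positively homogeneous integral components.
\end{theorem}

Since $g$ is arbitrary, the direct network for this composition has up to
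$\lceil\log_2(d+1)\rceil$ additional layers. The theorem removes all of
them.

\subsection{Comparison with prior work}

The volume obstruction is due to Haase--Hertrich--Loho \cite{hhl} for $p=2$
and to Averkov--Hojny--Merkert \cite{ahm} for every prime. Myrisiotis
\cite{witnessing} turns it into an algorithm that refutes a given network
for the maximum. On the constructive side,
\cite{bakaev,ruess,brunck,zimmermann,tr} lower the depth of the maximum by
allowing denominators. Cheng \cite[Theorem 1.1]{cheng} proves $E_5=2$ and
$E_6\in\{2,6\}$. None of these works gives a necessary and sufficient
finite test. Theorem~\ref{thm:main} does, and Section~\ref{sec:seven}
exhibits a density that proves $E_6=6$.

We use two results on networks. The first is $E_d\mid d!$, due to
Tallavarjula--Rastegar \cite[Proposition 17]{tr}. The second is the
polytope description and the subdivisions of \cite{hhl}, recalled in
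Lemma~\ref{lem:normal}. Working modulo lower-dimensional polytopes and then
completing by faces follows \cite{brunck,zimmermann,witnessing,cheng}.

Our flag chains are the degree-one Hadwiger invariants of translational
scissors congruence \cite{jt}. Their interpretation as cycles on a building
is in \cite{dupont}, and a finite-field analogue is in \cite{lusztig}.
Lemma~\ref{lem:half} is a form of the Brianchon--Gram and Lawrence
decompositions \cite{lawrence}. Lemma~\ref{lem:scaling} uses the familiar
gluing of functions up to Frobenius powers. The proof of
Proposition~\ref{prop:moments} uses a signed decomposition in the manner of
\cite{ar}, and a residue argument related to the $p$-adic integral
transform of \cite{st}. We prove what we need of all of these.

\subsection{Organization}

Section~\ref{sec:flags} introduces flag chains. Section~\ref{sec:lifting}
lifts congruences between flag chains to identities between functions.
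Section~\ref{sec:stability} uses this lifting to prove
Theorem~\ref{thm:stability}. Sections~\ref{sec:criterion}
and~\ref{sec:algorithm} prove Theorems~\ref{thm:main}
and~\ref{thm:algorithm}, and Section~\ref{sec:seven} treats seven inputs.
The proofs involve no machine computation.

\section{Germs and flag chains}\label{sec:flags}

\subsection{Homogeneous functions and a normal form}

In this section $R$ is $\Z$ or $\Z_{(p)}$. A \emph{lattice} $\Lambda$ is a
free $R$-module of finite rank, viewed as a set of linear forms on
$X=\Hom_R(\Lambda,\R)$. Sublattices are always saturated. Let
$\V(\Lambda)$ be the module of continuous, positively homogeneous,
piecewise-linear functions on $X$ with gradients in $\Lambda$. Put
$\N_0(\Lambda)=\Lambda$, and let $\N_{k+1}(\Lambda)$ be the $R$-span of
$\sigma(\N_k(\Lambda))$. These are the bias-free networks over $R$. For a
sublattice $U$, projecting the first-layer forms onto $U$ gives
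$\N_k(\Lambda)\cap\V(U)=\N_k(U)$.

Adding the support function of a large zonotope makes any element of
$\V(\Lambda)$ convex. Each element is therefore $h_P-h_Q$, with vertices in
$\Lambda$. For $f\in\V(\Lambda)$, let $[f]$ be the function
$x\mapsto[\nabla f(x)]$, defined almost everywhere, with values in the group
ring $\Z[\Lambda]$. Then $[f+g]=[f][g]$. Taking the face of a polytope in a
fixed direction is a valuation, so a polyhedral subdivision of $P$ gives
\begin{equation}\label{eq:valuation}
 [h_P]=\sum_Q(-1)^{\dim P-\dim Q}[h_Q],
\end{equation}
summed over the interior cells. The same relation holds for the functions
$h_Q$ themselves. Thus simplices span $\V(\Lambda)$, and $E_d\mid d!$ gives
\begin{equation}\label{eq:exponent}
 d!\,\V(\Lambda)\subseteq\N_2(\Lambda)
 \qquad\text{if }\operatorname{rank}\Lambda\leq d.
\end{equation}

\begin{lemma}[Substitution]\label{lem:substitution}
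Let $E\geq0$ be an integer and $G\in\V(R^m)$. Suppose that
$[g_j]\equiv\sum_\nu c_{j\nu}[g_{j\nu}]\pmod E$ for $1\leq j\leq m$, with
$c_{j\nu}\in\Z$. Then
\[
 [G(g_1,\ldots,g_m)]\equiv\sum_{\nu_1,\ldots,\nu_m}
 c_{1\nu_1}\cdots c_{m\nu_m}[G(g_{1\nu_1},\ldots,g_{m\nu_m})]\pmod E.
\]
Without the brackets, the relation holds modulo $E\V(\Lambda)$.
\end{lemma}

\begin{proof}
At a fixed generic point, the gradient of $G(g_1,\ldots,g_m)$ is a function
of the tuple of gradients of the $g_j$. Extend this function multilinearly
to $\Z[\Lambda]^m$. For the last assertion, the difference of the two sides
is continuous, and all its gradients are divisible by $E$.
\end{proof}

A Minkowski sum is an \emph{affine product} if the dimensions of its
summands add. The convex hull of $A\cup B$ is a \emph{join} if it has
dimension $\dim A+\dim B+1$. Let $\T_0$ consist of the points of $\Z^r$. Let
$\T_{k+1}$ consist of the affine products whose factors are members of
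$\T_k$ or joins of two members of $\T_k$. These families are closed under
faces. The $r$-dimensional members of $\T_k$ are the images of finitely many
explicit $0/1$ polytopes under nonsingular integer affine maps.

\begin{lemma}[Normal form]\label{lem:normal}
The module $\N_k(R^r)$ is spanned by the $h_P$ with $P\in\T_k$. In
particular, $\N_2(R^r)$ is spanned by linear substitutions in the gates
\begin{equation}\label{eq:gate}
 \sigma\bigl(x_1\pm\sigma(x_2)\pm\cdots\pm\sigma(x_s)\bigr),
 \qquad 1\leq s\leq r.
\end{equation}
\end{lemma}

\begin{proof}
Clearing denominators reduces to $R=\Z$. By \cite[Theorem 8]{hhl}, $\N_k$ is
spanned by the support functions of the polytopes obtained from points by
$k$ rounds of the operation $\sum_i\operatorname{conv}(A_i\cup B_i)$. By
\cite[Propositions 9 and 10]{hhl}, $A+B$ has a subdivision into affine
products of faces, and $\operatorname{conv}(A\cup B)$ has one into joins of
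possibly empty faces. Induction on $k$, using \eqref{eq:valuation} and
Lemma~\ref{lem:substitution} with $E=0$, expresses $[h_P]$ for each such
polytope as an integer combination of the $[h_Q]$ with $Q\in\T_k$.

The members of $\T_1$ are parallelepipeds. A join of two of them has support
function $h_B+\sigma(h_A-h_B)$. The last term is a substitution in
\eqref{eq:gate}, with $s$ the dimension of the join.
\end{proof}

\subsection{The flag chain}

For $u\in X$, put $T_uf(y)=\lim_{s\to\infty}(f(su+y)-sf(u))$. For $u\neq0$
we call this a \emph{proper germ} of $f$. The operator $T_u$ preserves
$\N_k$, since $T_u\sigma(g)$ is $T_ug$, $0$, or $\sigma(T_ug)$. If $f$ is
linear on the cones of a fan, we write $T_\tau f$ for the germ at a relative
interior point of the cone $\tau$.

Let $\Lambda$ have rank $r\geq1$. A function is \emph{cylindrical along}
$u\neq0$ if it lies in $\Lambda+\V(U)$ for a sublattice $U$ vanishing on
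$u$. Such a function is fixed by $T_{\pm u}$, and all its germs are again
cylindrical along $u$. Every proper germ $T_uf$ is cylindrical along $u$.
Let $\La(\Lambda)$ be the span of the cylindrical functions.

Orient $X$. A \emph{flag} is a chain
$F=(L_1\subset\cdots\subset L_r=\Lambda)$ of sublattices of ranks
$1,\ldots,r$. Choose a positive basis $u_1,\ldots,u_r$ of $X$ with
$L_j=\{u_1,\ldots,u_{r-j}\}^\perp$, and set
\begin{equation}\label{eq:H}
 H_F(f)=(T_{u_r}-T_{-u_r})\cdots(T_{u_1}-T_{-u_1})f\in\Lambda,
 \qquad H(f)=\sum_F[F]\otimes H_F(f).
\end{equation}
In this product $T_{u_j}$ depends only on the ray of $u_j$ modulo the
preceding vectors, so the choice of basis is immaterial. Reversing the
orientation negates $H$. For fixed $L_e\subset\cdots\subset L_r$, the terms
of $H(f)$ that end in these lattices form a chain of flags of $L_e$. We call
it a \emph{slice of rank $e$}.

\begin{lemma}[Flag chains]\label{lem:flags}
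The map $H$ vanishes on $\La(\Lambda)$ and has the following properties.
\begin{enumerate}
\item If $f$ is linear on the cones of a complete pointed rational fan, then
\begin{equation}\label{eq:fan}
 H(f)=\sum_{0=\tau_0<\cdots<\tau_r}\sgn(\tau_\bullet)\,
 [\tau_{r-1}^\perp,\ldots,\tau_0^\perp]\otimes\nabla f|_{\tau_r}.
\end{equation}
The sign is the orientation of relative interior points of
$\tau_1,\ldots,\tau_r$.
\item For $1\leq j<r$, the sum of $H_F(f)$ over $L_j$, with the other
members of $F$ fixed, is zero.
\item If all proper germs of $f$ lie in $\N_k$, then every slice of rank
$e<r$ lies in $H(\N_k(L_e))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $f$ is cylindrical along $u$. For any flag, the basis in
\eqref{eq:H} can be chosen to contain $u$ or $-u$. The corresponding factor
annihilates the function.

Expand \eqref{eq:H} over the signs, and let $\tau_j$ be the smallest cone
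containing $\pm u_1\pm\epsilon u_2\pm\cdots\pm\epsilon^{j-1}u_j$ for small
$\epsilon>0$. If $\dim\tau_j>j$, the germ at $\tau_j$ is cylindrical along a
direction outside the span of $u_1,\ldots,u_j$. The sum over the remaining
signs then vanishes. The terms that are left give \eqref{eq:fan}.

Each $\tau_i$ with $0<i<r$ can be replaced by exactly one other cone. This
reverses the sign and keeps $\tau_r$, which proves the second property. For
the third, apply the first $r-e$ factors of \eqref{eq:H} to $f$. Up to a
linear form, the result lies in $\N_k(L_e)$, and up to sign its flag chain is
the slice.
\end{proof}

\subsection{Reconstruction and completion}

\begin{lemma}[Half-space identity]\label{lem:half}
Let $t$ be a nonzero linear form, and let $f$ be linear on the cones of a
simplicial fan covering $\{t\geq0\}$. Then
\begin{equation}\label{eq:C}
 Cf=f+\sum_\tau(-1)^{\dim\tau}T_\tau f
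\end{equation}
vanishes on $\{t>0\}$. The sum is over the nonzero cones all of whose rays
lie in $\{t>0\}$.
\end{lemma}

\begin{proof}
Fix a maximal cone, with coordinates $x_i$ dual to its rays, and let $J$
index its rays in $\{t>0\}$. Almost everywhere, its linear piece enters
\eqref{eq:C} with coefficient
$\prod_{i\in J}(\mathbf1_{x_i>0}-1)\prod_{i\notin J}\mathbf1_{x_i>0}$. This
function is supported in $\{t\leq0\}$.
\end{proof}

Apply the lemma to the homogenization of an integral function $f$ on a
triangulation. With $x_\tau$ a relative interior point of the cell $\tau$,
we obtain
\begin{equation}\label{eq:affine}
 f=\text{(integral affine function)}
 +\sum_{\tau\ \mathrm{bounded}}(-1)^{\dim\tau}f_{x_\tau}(\,\cdot-x_\tau).
\end{equation}
Germs of networks are bias-free networks of the same depth. Hence $f$ has a
network of depth $k$ over $R$ if and only if all its germs lie in $\N_k$.
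With \eqref{eq:exponent}, this also gives $m_k(f)\mid d!$.

\begin{lemma}[Reconstruction]\label{lem:reconstruction}
Suppose $H(f)$ has $s$ nonzero coefficients, all divisible by an integer
$m\geq1$. Then $f\equiv m(g_1+\cdots+g_s)$ modulo $\La(\Lambda)$, where each
$g_i$ has a network over $R$ of size bounded in terms of $r$. In particular,
$\ker H=\La(\Lambda)$.
\end{lemma}

\begin{proof}
For $r=1$, the function differs from $\pm\sigma(H_F(f))$ by a linear form.
Let $r\geq2$, and take a rational simplicial fan for $f$. Choose a primitive
$t\in\Lambda$ that is nonzero on its rays, and $u\in\Hom(\Lambda,R)$ with
$t(u)=1$. The maps $\Psi^\pm(x)=x\pm\sigma(\mp t(x))u$ retract $X$ onto
$\{\pm t\geq0\}$. They have two properties. First, for every
$g\in\V(\Lambda)$,
\[
 g\circ\Psi^++g\circ\Psi^-=g+g(x-t(x)u)\equiv g\pmod{\La(\Lambda)}.
\]
Second, if $g$ is cylindrical along a plane, then $g\circ\Psi^\pm$ is
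cylindrical along the intersection of that plane with $\ker t$.

Apply Lemma~\ref{lem:half} to $t$ and $-t$, and compose with $\Psi^+$ and
$\Psi^-$. By the second property only rays contribute. By the first,
$T_\rho f\circ\Psi^-\equiv-T_\rho f\circ\Psi^+$. Therefore
\[
 f\equiv\sum_\rho(T_\rho f-T_{-\rho}f)\circ\Psi^+\pmod{\La(\Lambda)},
\]
summed over the rays $\rho\subset\{t\geq0\}$ such that $\rho$ or $-\rho$
belongs to the fan. Up to a linear form, $T_\rho f-T_{-\rho}f$ lies in
$\V(\rho^\perp)$, and up to sign its flag chain is a slice of $H(f)$. Apply
induction to it. After composition with $\Psi^+$, the remainders lie in
$\La(\Lambda)$ by the second property.
\end{proof}

The next lemma is a version of \cite[Lemma 3.1]{cheng} that treats each
summand on its own fan. This is what keeps the networks of linear size.

\begin{lemma}[Completion]\label{lem:completion}
Suppose $\sum_jf_j\in\La(\Lambda)$. Choose a complete simplicial fan for
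each $f_j$, and a form $t$ that is nonzero on all their rays. Then
$\sum_jCf_j=0$. In particular, an element of $\La(\Lambda)$ is an integer
combination of its proper germs.
\end{lemma}

\begin{proof}
The function $g=\sum_jCf_j$ is a sum of functions cylindrical along vectors
$u_1,\ldots,u_m$. Hence $\prod_i(1-T_{u_i})g=0$. A small perturbation of $t$
does not change $g$, so after changing signs we may assume $t(u_i)>0$.
Lemma~\ref{lem:half} gives $T_{u_i}g=0$ for every $i$. Thus $g=0$.
\end{proof}

\section{Lifting from a finite quotient}\label{sec:lifting}

Fix $d$ and a prime $p\leq d$. From now on $R=\Z_{(p)}$, and $E$ is the
$p$-part of $d!$. Thus $E\V\subseteq\N_2$ in ranks at most $d$. Let $M$ be a
power of $p$ divisible by $E$, and let a bar denote reduction modulo $M$.

For $1\leq e\leq r$, define the partial reduction
\[
 H^{(e)}(f)=\sum_F[\bar L_1,\ldots,\bar L_{e-1},L_e,\ldots,L_r]
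 \otimes\overline{H_F(f)}.
\]
The full reduction $\bar H=H^{(r)}$ takes values in a finite abelian
$p$-group. At the other end, $H^{(1)}(f)=0$ means that $M$ divides every
$H_F(f)$. Put
\[
 B_k(\Lambda)=\bar H(\N_k(\Lambda)).
\]
For each $e\leq d$, fix one representative in $\N_k(R^e)$ of every element
of $B_k(R^e)$.

A \emph{perturbed gate of arity $e$} is a function
\begin{equation}\label{eq:perturbed}
 G_S=G(\max S_1,\ldots,\max S_e).
\end{equation}
Here $G$ is one of the fixed representatives. Each $S_j$ is a nonempty tuple
of mutually congruent elements of $\Lambda$, and there are $r$ entries in
all. Note that $\max S_j\in\Lambda+M\V(\Lambda)$.

\begin{proposition}[One lifting step]\label{prop:step}
Let $1\leq e<r\leq d$. Suppose that all proper germs of $f$ lie in $\N_k$
and that $H^{(e+1)}(f)=0$. Then there is a sum $w$ of perturbed gates of
arity $e$ with $H^{(e)}(f-w)=0$. The number of gates is at most $e^r$ times
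the number of nonzero coefficients of $H(f)$.
\end{proposition}

\begin{proof}
We treat separately each possible reduction $A=\bar L_e$. Fix a basis
$a_1,\ldots,a_e$ of $A$. Since $R$ is local, any lifts of these vectors form
a basis of a sublattice with reduction $A$. This identifies $B_k(L_e)$ with
$B=B_k(R^e)$ whenever $\bar L_e=A$, independently of the lifts. By
Lemma~\ref{lem:flags}, the part of $H^{(e)}(f)$ over $A$ is a chain
\[
 z=\sum[L_e,\ldots,L_r]\otimes\beta(L_e,\ldots,L_r),\qquad\beta\in B.
\]
Call a chain with fixed last member a \emph{cycle} if deleting the member in
any other position gives zero. Then $z$ is a cycle. For $L_e$ this is the
hypothesis $H^{(e+1)}(f)=0$, and for the other positions it is
Lemma~\ref{lem:flags}.

\emph{Decomposition of cycles.}
For a sublattice $U$ with $\bar U\supseteq A$, take for each $j$ the chain
complex of all tuples of lifts of $a_j$ to $U$, with the usual alternating
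boundary. Let $\E(U)$ be the tensor product of these $e$ complexes,
augmented by $\Z$ in degree $-1$. Coning from a vertex gives a contraction
$c_U$ that sends each generator to a signed sum of at most $e$ generators.

A generator $S=(S_1,\ldots,S_e)$ of degree $m$ has $e+m$ entries. Let
$\langle S\rangle$ be their saturated span, and call $S$ nondegenerate if
they are independent. Write $*$ for appending a member to a chain. Let
$\fl(1)$ be the chain with no members, and put
$\fl(S)=\fl(\partial S)*\langle S\rangle$ for nondegenerate $S$ and
$\fl(S)=0$ otherwise. We claim that
\begin{equation}\label{eq:fl}
 \fl(x)=\fl(\partial x)*U\qquad
 \text{if }x\in\E_m(U),\quad\operatorname{rank}U=e+m.
\end{equation}
Only a degenerate generator $S$ needs checking. It has $m\geq1$ and lies in
some $U'$ of rank $e+m-1$. By induction,
$\fl(\partial S)=\fl(\partial\partial S)*U'=0$.

Let $\kappa$ send the chain with no members to $1$, and put
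$\kappa(y*U)=c_U\kappa(y)$. Extend all these maps to coefficients in $B$.
For every cycle $y=y'*U$ we claim that
\[
 \partial\kappa y=\kappa y',\qquad\fl(\kappa y)=y.
\]
This is clear if $U$ has rank $e$. Otherwise $y'=\sum_{U'}y'_{U'}*U'$ is a
sum of cycles, and $\sum_{U'}y'_{U'}=0$. By induction,
$\partial\kappa y'=0$ and $\fl(\kappa y')=y'$. The first identity now follows
because $c_U$ is a contraction, and the second follows from \eqref{eq:fl}.
In particular,
\[
 z=\sum_S\fl(S)\otimes\beta_S,\qquad\beta_S\in B,
\]
where the $S$ are nondegenerate of degree $r-e$ and satisfy the stated bound
on their number.

\emph{The chain of a perturbed gate.}
It remains to show, for such an $S$, that
\begin{equation}\label{eq:symbol}
 H^{(e)}(G_S)=\pm\fl(S)\otimes\bar H(G),
\end{equation}
with a sign independent of $G$. The entries of $S$ are coordinates on $X$.
The maxima of the blocks, together with the classes of the blocks modulo
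constants, define a piecewise-linear homeomorphism
\[
 X\longrightarrow\R^e\times\prod_j\R^{S_j}/\R\mathbf1.
\]
On the right, take the product of a pointed rational fan for $G$ and the
normal fan of the product of simplices with vertex sets $S_j$. Its inverse
image is a fan for $G_S$. The cones are pairs $(\rho,S')$, where $\rho$ is a
cone of the first fan and $S'$ is a face of the product of simplices. Up to
a global sign, the signs in \eqref{eq:fan} are those of the product fan.

A vertex $\alpha$ of the product of simplices is a map $R^e\to\Lambda$
lifting $(a_1,\ldots,a_e)$. The cone $(\rho,\alpha)$ has annihilator
$\alpha(\rho^\perp)$. If it is maximal, its gradient is
$\alpha(\nabla G|_\rho)$. Both are independent of $\alpha$ modulo $M$. The
cone $(0,S')$ has annihilator $\langle S'\rangle$.

Read a flag of cones downward from the maximal cone. Each step either
shrinks $\rho$ or enlarges $S'$. Suppose $S'$ is first enlarged at step
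$i\leq e$, from a vertex $\alpha$ to an edge $\{\alpha,\alpha'\}$.
Exchanging $\alpha$ and $\alpha'$ reverses the sign. It preserves the reduced
gradient, the reductions $\bar L_1,\ldots,\bar L_{i-1}$, and the lattices
$L_i,\ldots,L_r$. These flags therefore cancel in $H^{(e)}$.

Each remaining flag consists of a flag of the fan of $G$ followed by a flag
of faces. The former sum to $\pm\bar H(G)$. The signs of the latter alternate
between adjacent flags, and so do the coefficients of $\fl(S)$, because
$\partial^2=0$. Any two flags of a polytope are connected through adjacent
flags, so the latter sum to $\pm\fl(S)$. This proves \eqref{eq:symbol}.
\end{proof}

Fix $k\geq2$. Call $G\in\V(R^r)$ \emph{$M$-stable} if
\[
 G(a+Mg)\in\N_k(R^d)\qquad
 \text{for all }a\in(R^d)^r,\ g\in\V(R^d)^r.
\]
The $M$-stable functions form a module. It contains the linear forms and
$M\V(R^r)$, since $E\mid M$. A substitution $G\mapsto G(a'+Mg')$ preserves
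stability, so the notion makes sense on any lattice. In rank at most $d$, a
stable function lies in $\N_k$. Stability depends only on the ideal $MR$ and
passes to multiples of $M$.

\begin{proposition}[Lifting]\label{prop:lifting}
Let $1\leq r\leq d$, and suppose that all elements of $\N_k(R^e)$ are
$M$-stable for $e<r$. If all proper germs of $f\in\V(R^r)$ lie in $\N_k$ and
$\bar H(f)=0$, then $f$ is $M$-stable.
\end{proposition}

\begin{proof}
Perturbed gates of arity less than $r$ are stable, hence lie in $\N_k$.
Subtracting them preserves the hypothesis on germs. We may therefore apply
Proposition~\ref{prop:step} for $e=r-1,\ldots,1$, and then
Lemma~\ref{lem:reconstruction}. This gives
\begin{equation}\label{eq:lift}
 f=\sum(\text{perturbed gates})+M\sum_ig_i+f',\qquad f'\in\La(R^r).
\end{equation}
The two sums are stable, so the proper germs of $f'$ lie in $\N_k$. Each such
germ is a linear form plus an element of $\N_k(U)$ with $U$ of rank less than
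$r$, and is therefore stable. By Lemma~\ref{lem:completion}, $f'$ is stable.
\end{proof}

\section{Stability under divisible perturbations}\label{sec:stability}

Let $q_\nu$ be $E$ times the least power of $p$ that is at least $\nu$. Then
$E$ divides $\binom{q_\nu}{j}$ for $0<j<\nu$. For an ideal $\mathfrak a$ of
any commutative ring, it follows that
\begin{equation}\label{eq:power}
 x-y\in\mathfrak a\quad\Longrightarrow\quad
 x^{q_\nu}-y^{q_\nu}\in\mathfrak a^\nu+(E).
\end{equation}
Put $K=q_1\cdots q_d$.

\begin{lemma}[Dilation]\label{lem:scaling}
For every polytope $P$ with vertices in $R^d$, there is a congruence
$[Kh_P]\equiv\sum_\nu c_\nu[z_\nu]\pmod E$ with $c_\nu\in\Z$. Each $z_\nu$ is
a linear form plus an integer combination of at most $\binom{d+1}2$ functions
$\sigma(t)$, all forms lying in $R^d$.
\end{lemma}

\begin{proof}
By \eqref{eq:valuation}, we may assume that $P$ is a simplex with vertices
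$s_0,\ldots,s_n$, where $n\leq d$. Let $\mathcal B$ be the ring spanned
modulo $E$ by the $[z]$ with $z\in R^d+\sum_{i<j}\Z\,\sigma(s_i-s_j)$. Let
$\mathfrak p_i$ be the ideal of elements that vanish where $s_i$ is the
largest of the forms. The element $[\max(s_i,s_j)]$ is congruent to $[s_i]$
modulo $\mathfrak p_i$ and to $[s_j]$ modulo $\mathfrak p_j$. Hence
$[s_i]-[s_j]\in\mathfrak p_i+\mathfrak p_j$.

Suppose $b\equiv[s_i]^q\pmod{\mathfrak p_i}$ for all $i<m$. For $m=1$ we can
take $b=[s_0]$ and $q=1$. Then
$b-[s_m]^q\in\bigcap_{i<m}(\mathfrak p_i+\mathfrak p_m)$, and
\eqref{eq:power} gives
\[
 b^{q_m}-[s_m]^{qq_m}=\pi+\pi',\qquad
 \pi\in\mathfrak p_0\cdots\mathfrak p_{m-1},\quad\pi'\in\mathfrak p_m.
\]
Thus $b^{q_m}-\pi$ is congruent to $[s_i]^{qq_m}$ modulo $\mathfrak p_i$ for
all $i\leq m$. At the end we obtain $[h_P]^{q_1\cdots q_n}\in\mathcal B$,
and $[Kh_P]$ is a power of this element.
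\end{proof}

\begin{proposition}[Local stability]\label{prop:stability}
There is a computable power $M$ of $p$, divisible by $E$, such that all
elements of $\N_k(R^r)$ are $M$-stable, for every $r\leq d$ and $k\geq2$.
\end{proposition}

\begin{proof}
A deeper network is built on elements of $\N_2(R^r)$, so we may take $k=2$.
We construct a modulus $M_r$ for ranks at most $r$, starting from $M_0=E$.
Put $M'=M_{r-1}$. By Lemma~\ref{lem:normal}, it is enough to treat a gate
$G$ of the form \eqref{eq:gate} with $s=r$. Throughout, $a$ is an arbitrary
$r$-tuple of linear forms in $R^d$.

Adding a one-layer function to the first argument of $G$ costs no depth. The
first step transfers this property to congruent directions. The second
combines these directions, and the third allows arbitrary perturbations.

\emph{Step 1: congruent directions.}
Let $\ell=e_1+M'w$ with $w\in\Z^r$ and $w_1=0$. We claim that
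\begin{equation}\label{eq:direction}
 G(a+M'z\ell)\in\N_2(R^d)\qquad\text{for every }z\in\N_1(R^d).
\end{equation}
The map $u(x)=x-M'x_1w$ has determinant one, is the identity modulo $M'$, and
sends $\ell$ to $e_1$. Put $G'=G\circ u$. Then
$G'(a+M'z\ell)=G(ua+M'ze_1)$ has depth two. The difference $G-G'$ lies in
$\N_2$, and its flag chain reduces to zero modulo $M'$. By
Proposition~\ref{prop:lifting} it is $M'$-stable. This proves
\eqref{eq:direction}.

\emph{Step 2: one-layer perturbations.}
Put $n_0=d^2(d+1)$ and $N=n_0(r-1)+1$. Any $r$ of the vectors
\[
 \ell_s=e_1+M'(0,s,s^2,\ldots,s^{r-1}),\qquad1\leq s\leq N,
\]
are independent. Choose $D_0\geq1$ such that any $r$ of them generate a group
containing $D_0\Z^r$, and put $D=D_0q_N$. We claim that
\begin{equation}\label{eq:one-layer}
 G\Bigl(a+M'D\sum_{i=1}^n\sigma(t_i)v_i\Bigr)\in\N_2(R^d)
 \qquad(n\leq n_0,\ t_i\in R^d,\ v_i\in\Z^r).
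\end{equation}

Write the monomials of the group ring of $(\Z^r)^n$ as
$Y^b=Y_1^{b_1}\cdots Y_n^{b_n}$, with $b_i\in\Z^r$. Define a linear map from
this ring to piecewise-linear, possibly discontinuous, functions by
\[
 \Gamma(Y^b)=\mathbf1_{\{t_1,\ldots,t_n>0\}}\,
 G\Bigl(a+M'\sum_it_ib_i\Bigr).
\]
For all $w_i\in\Z^r$,
\begin{equation}\label{eq:Gamma}
 \Gamma\Bigl(Y^b\prod_i(Y_i^{w_i}-1)\Bigr)
 =\sum_{I\subseteq\{1,\ldots,n\}}(-1)^{n-|I|}\,
 G\Bigl(a+M'\sum_it_ib_i+M'\sum_{i\in I}\sigma(t_i)w_i\Bigr),
\end{equation}
because the terms on the right cancel in pairs wherever some $t_i\leq0$. Let
$\mathfrak b$ be the ideal generated by the $N$ products
$\prod_i(Y_i^{\ell_s}-1)$. Equations \eqref{eq:direction} and
\eqref{eq:Gamma} give $\Gamma(\mathfrak b)\subseteq\N_2$.

Let $\mathfrak a_i=(Y_i^{D_0v}-1:v\in\Z^r)$. It lies in the ideal generated
by any $r$ of the elements $Y_i^{\ell_s}-1$. Expand a power of
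$\mathfrak a_i$ one factor at a time, each time using $r$ indices that have
not yet occurred. This shows that $\mathfrak a_i^{N-r+1}$ lies in the ideal
generated by the products $\prod_{s\in J}(Y_i^{\ell_s}-1)$ with
$|J|=N-r+1$. Any $n$ such sets $J$ have a common element, since
$n(r-1)<N$. Therefore $\prod_i\mathfrak a_i^N\subseteq\mathfrak b$, and
\eqref{eq:power} gives
\[
 \prod_i(Y_i^{Dv_i}-1)\in\mathfrak b+(E).
\]
The image of this product under $\Gamma$ is continuous by \eqref{eq:Gamma}.
It differs from an element of $\N_2$ by a function whose gradients are
divisible by $E$, so it lies in $\N_2+E\V=\N_2$. In \eqref{eq:Gamma} with
$b=0$ and $w_i=Dv_i$, the terms with $|I|<n$ lie in $\N_2$ by induction on
$n$. The remaining term is \eqref{eq:one-layer}.

\emph{Step 3: arbitrary perturbations.}
Write the components of $g\in\V(R^d)^r$ as $h_{P_j}-h_{Q_j}$. Apply
Lemma~\ref{lem:scaling} to these $2r$ polytopes, and then
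Lemma~\ref{lem:substitution}. Modulo $E\V$, the function $G(a+M'DKg)$ becomes
an integer combination of functions of the form \eqref{eq:one-layer}, with
$n\leq2r\binom{d+1}2\leq n_0$. It therefore lies in $\N_2$. Take for $M_r$
the $p$-part of $M'DK$, and finally put $M=M_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Let $M$ be the product of the moduli of Proposition~\ref{prop:stability}
over the primes $p\leq d$. The multiplier $m_k$ of $G(x+Mg(x))$ divides $d!$
and is a unit of $\Z_{(p)}$ for each of these primes. It is therefore one.
\end{proof}

\section{The congruence criterion and its moment form}\label{sec:criterion}

From now on $M$ is the modulus of Proposition~\ref{prop:stability}.

\begin{theorem}[Congruence criterion]\label{thm:criterion}
Let $k\geq2$. An integral function $f$ on $\R^d$ has a network of depth $k$
over $R=\Z_{(p)}$ if and only if
$\bar H(f_x)\in B_k(\Lambda_x\otimes R)$ whenever $\Lambda_x\neq0$.
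\end{theorem}

\begin{proof}
By \eqref{eq:affine}, we must decide when all germs lie in $\N_k$. The
condition is clearly necessary. For sufficiency, use induction on the rank of
$\Lambda_x$. Up to linear forms, the proper germs of $f_x\in\V(\Lambda_x)$
are germs of $f$ of smaller rank at nearby points, so they lie in $\N_k$.
Choose $w\in\N_k$ with $\bar H(w)=\bar H(f_x)$. By
Propositions~\ref{prop:stability} and~\ref{prop:lifting}, $f_x-w$ is stable,
and hence lies in $\N_k$.
\end{proof}

We next show that every character of a reduced flag chain is an integral. We
use Kaplansky's theorem \cite{kaplansky}: if $Y$ is compact Hausdorff and
$\K$ is a finite extension of $\Q_p$, then a unital subalgebra of $C(Y,\K)$
that separates points is dense.

\begin{proposition}[Characters are moments]\label{prop:moments}
Let $c$ be a homomorphism from the finite group of reduced flag chains of
$R^r$ to $\Q/\Z_{(p)}$. One can compute $\varphi_c\in\Q[y_1,\ldots,y_r]$ such
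that every lattice polytope $P\subset\R^r$ satisfies
\[
 c(\bar H(h_P))=\int_P\varphi_c\pmod{\Z_{(p)}}.
\]
\end{proposition}

\begin{proof}
\emph{Reduction to unimodular simplices.}
On rational polytopes, $H(h_P)$ and $\int_P\varphi$ are valuations that
vanish in lower dimension. They therefore respect linear relations that hold
almost everywhere between indicator functions. If a lattice $r$-simplex is
not unimodular, some lattice point has nonintegral barycentric coordinates.
Replace these by their fractional parts, and subtract one from enough nonzero
ones to restore the sum one. This gives a lattice point whose coordinates all
have absolute value less than one. Replacing each vertex in turn by this
point gives a signed decomposition into simplices of smaller volume. It thus
suffices to treat unimodular simplices.

Let $\Omega$ be the compact space of tuples $v=(v_0,\ldots,v_r)$ in $\Z_p^r$
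with $\det(v_1-v_0,\ldots,v_r-v_0)=1$. For a polynomial $\varphi$, put
\[
 \mu_\varphi(v)=\int\varphi\Bigl(\sum_i\lambda_iv_i\Bigr)
 \,d\lambda_1\cdots d\lambda_r,
\]
integrated over $\lambda_i\geq0$, $\sum_{i=0}^r\lambda_i=1$. This is a
polynomial in $v$. For integer $v\in\Omega$ it is the integral of $\varphi$
over the simplex with these vertices.

Let $Y_j$ be the compact space of pairs consisting of a point of $\Z_p^r$
and a partial flag $L_1\subset\cdots\subset L_j$ in $\Q_p^r$, with
$\dim L_i=i$. For a sequence $I=(i_0,\ldots,i_j)$ of distinct indices, put
$t_l=v_l-v_{i_0}$. Let $\pi_I(v)\in Y_j$ consist of $v_{i_0}$ and the flag
spanned by $t_{i_1},\ldots,t_{i_j}$. By \eqref{eq:fan}, the value of
$c\circ\bar H$ on the simplex $v$ is represented by
\begin{equation}\label{eq:target}
 \sum_{|I|=r+1}\sgn(I)\,\kappa(\pi_I(v))
\end{equation}
for a locally constant $\kappa:Y_r\to\Q$. We must approximate
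\eqref{eq:target} uniformly on $\Omega$ by functions $\mu_\varphi$.

\emph{Iterated partial fractions.}
Choose a finite extension $\K/\Q_p$ and linear forms
$x_1,\ldots,x_r:\Q_p^r\to\K$ such that each $x_1\wedge\cdots\wedge x_j$ is
nonzero on every $j$-dimensional subspace. Call a further form $x$
\emph{generic} if $x_1\wedge\cdots\wedge x_j\wedge x$ is nonzero on every
$(j+1)$-dimensional subspace, for $0\leq j<r$. Such forms exist. Indeed, take
$\K$ totally ramified of large degree, with uniformizer $\varpi$, and use
distinct powers $\varpi^{2^m}$ as coefficients. The Pl\"ucker coordinates of
each wedge product are then linearly independent over $\Q_p$. Genericity is
an open condition, since Grassmannians are compact.

For a subspace $L$ of dimension $j$, let $x_L$ be the unique form in
$x+\K x_1+\cdots+\K x_j$ that vanishes on $L$. For $I$ as above, with $L$
spanned by $t_{i_1},\ldots,t_{i_j}$, put
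\[
 \omega_I(x)=\Bigl(\det\bigl(x_a(t_{i_b})\bigr)_{1\leq a,b\leq j}
 \prod_{l\notin I}x_L(t_l)\Bigr)^{-1}\in C(\Omega,\K).
\]
Let $\mathcal W$ be the closure in $C(\Omega,\K)$ of the $\mu_\varphi$ with
$\varphi\in\K[y]$. We prove by induction on $j$ that
\begin{equation}\label{eq:W}
 \sum_{|I|=j+1}(\kappa\circ\pi_I)\,\omega_I(x)\in\mathcal W
 \qquad\text{for all generic }x\text{ and all }\kappa\in C(Y_j,\K).
\end{equation}

Let $\Phi\in\K[s]$ and $\varphi=\Phi^{(r)}\circ x$. The Hermite--Genocchi
formula for divided differences gives
$\mu_\varphi=(-1)^r\sum_i\Phi(x(v_i))\,\omega_{(i)}(x)$. Since $x$ is
injective, the functions $\Phi\circ x$ are dense in $C(Y_0,\K)$. This proves
the case $j=0$.

Assume \eqref{eq:W} for some $j<r$. For $L'=L+\Q_pt$ with $t\notin L$, put
$\theta(L,L')=x_L(t)/(x_{j+1})_L(t)$. This defines a continuous function on
$Y_{j+1}$ without zeros. For fixed $L$ it is injective in $L'$: if $L'\neq
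L''$ gave the same value, then $x_1\wedge\cdots\wedge x_{j+1}\wedge x$ would
vanish on $L'+L''$. Moreover, $x_{L'}=x_L-\theta(L,L')(x_{j+1})_L$. Passing
from $I$ to the longer sequence $Ii$ multiplies the determinant in
$\omega_I$ by $(x_{j+1})_L(t_i)$. Partial fractions in $s$ therefore give
\[
 \omega_I(x-sx_{j+1})=\sum_{i\notin I}
 \frac{\omega_{Ii}(x)}{\theta\circ\pi_{Ii}-s}.
\]
Apply \eqref{eq:W} to $x-sx_{j+1}$ for small $s$. We obtain a convergent
power series in $s$ with values in the closed subspace $\mathcal W$, so its
coefficients lie in $\mathcal W$. Thus \eqref{eq:W} holds at level $j+1$ for
the functions $\kappa\theta^{-m}$, where $\kappa\in C(Y_j,\K)$ and $m\geq1$.
Their span is $\theta^{-1}$ times a unital algebra that separates the points
of $Y_{j+1}$. It is dense, which completes the induction.

For $j=r$, we have $\omega_I=\sgn(I)/\det(x_1,\ldots,x_r)$. Hence
\eqref{eq:target} lies in $\mathcal W$. Apply a $\Q_p$-linear projection
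$\K\to\Q_p$ to the coefficients of a good approximation, and then approximate
these by rational numbers. We obtain $\varphi_c\in\Q[y]$ such that
$\mu_{\varphi_c}$ and \eqref{eq:target} agree modulo $\Z_p$ on $\Omega$. For
a given polynomial, this condition is a finite check modulo a power of $p$.
A search therefore finds $\varphi_c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $p\leq d$ and $r\leq d$. By Lemma~\ref{lem:normal}, a character $c$
annihilates $B_k(R^r)$ if and only if $\int_P\varphi_c\in\Z_{(p)}$ for all
$P\in\T_k$. Equivalently, for each of the finitely many model polytopes
$P_0$, the polynomial
\[
 (A,b)\longmapsto\det A\int_{P_0}\varphi_c(Ay+b)\,dy
\]
takes values in $\Z_{(p)}$ at integer arguments. This is a finite check. We
can therefore compute these characters, and with them $B_k(R^r)$.

The integrals of a fixed rational polynomial over lattice polytopes have
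bounded denominators. Multiply each of these $\varphi_c$ by an integer prime
to $p$ that clears the denominators prime to $p$. The result is a
$k$-density, and its values in $\Q/\Z$ have the same orders as the values of
$c\circ\bar H$. Let $\mathcal D_r$ consist of these densities for all
$p\leq d$.

Characters separate the elements of a finite abelian group. By
Theorem~\ref{thm:criterion}, $p^af$ has a network of depth $k$ over
$\Z_{(p)}$ exactly when $p^a$ annihilates all values $I_\varphi(f_x)$
belonging to $p$. The least such $a$ is the $p$-adic valuation of $m_k(f)$.
No prime larger than $d$ divides $m_k(f)$.
\end{proof}

\section{Networks of optimal depth and linear size}\label{sec:algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Implied constants depend only on $d$. By \eqref{eq:valuation} and
\eqref{eq:affine}, every integral function has an integer network of depth
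$\lceil\log_2(d+1)\rceil\leq d$. Only boundedly many pairs $(k,p)$ therefore
occur.

\emph{Precomputation.}
For each pair, compute the groups $B_k(R^r)$, and find networks for their
fixed representatives by enumeration. Every perturbed gate is a linear
substitution in one of the finitely many functions
\[
 G\bigl(x_1+M\max(0,y_{11},y_{12},\ldots),\ \ldots,\
 x_e+M\max(0,y_{e1},y_{e2},\ldots)\bigr)
\]
of at most $d$ variables. These have networks of depth $k$ by
Proposition~\ref{prop:stability}. Equality of two given networks is
decidable, so enumeration finds them. Also fix an integer network of depth
two for $d!\max(x_0,\ldots,x_d)$. All of this is independent of $f$.

\emph{Depth and multipliers.}
For a cell $\tau$ of positive codimension, let $\Lambda_\tau$ be the lattice
of integer forms constant on $\tau$, and let $f_\tau\in\V(\Lambda_\tau)$ be
the germ along $\tau$. The star of $\tau$ gives a simplicial fan for
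$f_\tau$ with $n_\tau$ maximal cones, and $\sum_\tau n_\tau=O(n)$. Formula
\eqref{eq:fan} computes $H(f_\tau)$, which has $O(n_\tau)$ terms. Every
nonlinear germ $f_x$ occurs at a cell with $\Lambda_\tau=\Lambda_x$, because
a cylindrical germ recurs at a larger cell. By Theorem~\ref{thm:criterion},
the $p$-part of $m_k(f)$ is the largest order of $\bar H(f_\tau)$ modulo
$B_k$.

Depth zero means that $f$ is affine. Depth at most one means that the jump of
the gradient is constant along every hyperplane. This is equivalent to
$H(f_\tau)=0$ for all cells of codimension two. In that case $f$ is an affine
function plus one integer gate for each hyperplane with a nonzero jump.

\emph{Construction.}
Fix $k\geq2$, and replace $f$ by $m_k(f)f$. Fix $p$ and $\tau$. Subtract the
representative of $\bar H(f_\tau)$, and compute the two sums in
\eqref{eq:lift}. Each application of Proposition~\ref{prop:step} multiplies
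the number of nonzero flag coefficients by a bounded factor. We obtain
\[
 f_\tau\equiv w_1+\cdots+w_s\pmod\La,\qquad s=O(n_\tau).
\]
Each $w_j$ is a representative, a perturbed gate, or a term $Mg_i$. The
functions $g_i$ have networks of bounded size, so by \eqref{eq:valuation}
they are combinations of boundedly many simplex support functions. Thus each
$w_j$ has a network of depth $k$ and bounded size over $\Z_{(p)}$, and a
simplicial fan of bounded size.

Lemma~\ref{lem:completion} gives $Cf_\tau=\sum_jCw_j$. Each $Cw_j$ is a
signed sum of boundedly many germs of $w_j$. Hence $Cf_\tau$ has a network of
depth $k$ and size $O(n_\tau)$. By \eqref{eq:C}, the difference
$f_\tau-Cf_\tau$ is a linear form plus an integer combination of germs at
larger cells. Substitute this repeatedly into \eqref{eq:affine} and collect
terms. Then $f$ becomes an affine function plus an integer combination of the
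functions $Cf_\tau(\,\cdot-x_\tau)$, with one term for each cell. This is a
network of size $O(n)$ over $\Z_{(p)}$.

Clearing denominators gives an integer network for $u_pf$, with
$p\nmid u_p$. The same procedure over $\Z$, using only
Lemma~\ref{lem:reconstruction} with $m=d!$, gives an integer network of depth
two and size $O(n)$ for $d!f$. The numbers $d!$ and $u_p$, $p\leq d$, have
greatest common divisor one. A B\'ezout combination of these networks
represents $f$.

The computation has boundedly many rounds. Each consists of linear algebra in
dimension at most $d$, choosing forms that are nonzero on $O(n)$ given rays,
and collecting equal terms. Each round multiplies the bit length of a number
by a bounded factor and adds $O(\log n)$. The final common denominators have
$O(nb)$ bits. The running time is therefore $\gamma(d)\,b^{O(1)}$.
\end{proof}

\section{A density for seven inputs}\label{sec:seven}

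Theorem~\ref{thm:main} says that if $E_6=6$, some density must prove it. One
can be written down directly.

\begin{proposition}[A cubic density]\label{prop:seven}
The polynomial $\frac{9!}{3}\,y_1y_2y_3$ is a $2$-density on $\R^6$, with
integral $1/3$ over the standard simplex. Consequently $E_6=6$, and the
maximum of seven numbers has no dyadic network of depth two.
\end{proposition}

\begin{proof}
Put $\mu(P)=9!\int_Py_1y_2y_3$. This is the coefficient of $x_1x_2x_3$ in
$9!\int_Pe^{\langle x,y\rangle}dy$, and it equals one on the standard simplex.

Parametrize a lattice $a$-simplex $S$ by the standard one. The integral of
$e^{\langle x,y\rangle}$ is then $\sum_{n\geq a}S_n(x)/n!$, where $S_n$ is
the complete symmetric polynomial of degree $n-a$ in the vertex forms. For an
affine product of simplices $S,S'$ of total dimension six, $\mu$ is thus a
determinant times a coefficient of $\sum_{n+n'=9}\binom9nS_nS'_{n'}$. Modulo
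three, only $n=0$ and $n'=0$ contribute. It follows that $\mu$ is integral,
is translation invariant modulo three, and vanishes modulo three on affine
products with two factors of positive dimension.

Subdivide $P+Q$ by lifting $Q$ with a generic linear form. Each
full-dimensional cell is such a product, except for at most one translate of
$P$ and one of $Q$, which occur when these are full-dimensional. Hence $\mu$
is Minkowski additive modulo three.

By Lemma~\ref{lem:normal}, it remains to consider a join of parallelepipeds
$A,A'$ of dimensions $a+a'=5$. For $A=v+\sum_{i=1}^a[0,t_i]$, write
\[
 e^{\langle x,v\rangle}\prod_{i=1}^a
 \frac{e^{\langle x,t_i\rangle}-1}{\langle x,t_i\rangle}
 =\sum_{n\geq a}\frac{A_n(x)}{n!},\qquad\deg A_n=n-a.
\]
Integration over the join parameter is a beta integral. It shows that $\mu$
is a determinant times a coefficient of $\sum_{n+n'=8}A_nA'_{n'}$. As a
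polynomial in the forms $v,t_1,\ldots,t_a$, each coefficient of $A_n$ is a
multinomial coefficient of $n$ with at least $a$ positive parts. By Kummer's
theorem, $A_n$ vanishes modulo three unless the ternary digit sum of $n$ is
at least $a$. Since $8=(22)_3$, the digit sums of $n$ and $n'$ add up to
four, which is less than $a+a'$. Every term therefore vanishes modulo three.

Thus $3\mid E_6$. Together with $E_6\in\{2,6\}$ \cite[Theorem 1.1]{cheng},
this gives $E_6=6$.
\end{proof}

In particular, the global homology class of \cite[Theorem 6.2]{cheng} is
nonzero.

\section{Discussion}

In each dimension, integer depth is determined by finitely many congruences
on germs. Every lower bound beyond two layers has a proof of the kind
introduced in \cite{hhl}, with a polynomial in place of the constant density.
Every attainable depth is attained with a number of neurons linear in the
size of a triangulation.

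The dependence on the dimension is poor. The modulus is at least squared at
each step of our induction, and the densities are found by search. We do not
obtain a closed formula for $E_d$. Theorem~\ref{thm:criterion} identifies its
$p$-part with the largest order, for $r\leq d$, of the class of the standard
$r$-simplex in an explicit finite group. Finding the least modulus, and a
closed description of the densities that are needed, are the natural next
problems.

\end{document}
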